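\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\Prob}{$1\mid r_j\mid\sum w_jU_j$\xspace}
\newcommand{\np}{\ensuremath{p_\#}}
\newcommand{\nw}{\ensuremath{w_\#}}
\newcommand{\nd}{\ensuremath{d_\#}}
\newcommand{\nr}{\ensuremath{r_\#}}
\newcommand{\Wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\XP}{\ensuremath{\mathsf{XP}}}

\title{Minimizing the Weighted Number of Tardy Jobs with Few Release Dates:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem \Prob, jobs with processing times, weights, release dates, and
due dates compete for one machine, and the total weight of the jobs finished
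on time is to be maximized. Let $\np$, $\nw$, $\nr$, and $\nd$ count the
distinct values of these four attributes. The main result of Kaul, Mnich, and
Molter [IPEC 2024] states that \Prob is fixed-parameter tractable for $\np$
together with any two of the other three parameters.

For $\np+\nr+\nd$ we give a proof of about one page, which uses only Lenstra's
algorithm. It groups jobs by their starting times alone and needs no case
analysis.

For $\np+\nw+\nr$ and $\np+\nw+\nd$ we show that the statement is false unless
$\FPT=\Wone$: the problem is strongly \Wone-hard for $\np+\nr$ and for
$\np+\nd$, even if $\nw=2$. Our short proof extends to a corrected statement,
in which the running time has an extra factor $(\nd+1)^{\nr}$ or
$(\nr+1)^{\nd}$, respectively. It also recovers the known pseudo-polynomial
solvability for constant $\nr$ or constant $\nd$.
\end{abstract}

\section{Introduction}

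A machine that cannot finish all of its jobs on time has to choose among them.
The problem \Prob is a basic model of this choice. Every job has a
\emph{processing time}, a \emph{release date}, a \emph{due date}, and a
\emph{weight}. The jobs run one at a time without interruption, and we lose
the weight of each job that misses its due date. The problem contains
\textsc{Knapsack}~\cite{Karp72} and remains $\mathsf{NP}$-hard for unit
weights~\cite{LRB77}. It is therefore natural to consider instances with a
small number $\np$ of processing times, $\nw$ of weights, $\nr$ of release
dates, or $\nd$ of due dates.

Without release dates, these parameters are well understood. Lawler and
Moore~\cite{LM69} solved this case in pseudo-polynomial time. Hermelin, Karhi,
Pinedo, and Shabtay~\cite{HKPS21} obtained fixed-parameter algorithms for any
two of $\np,\nw,\nd$, and Heeger and Hermelin~\cite{HH24} proved weak
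\Wone-hardness for $\np$ alone and for $\nw$ alone.

With release dates, Goemans and Rothvoss~\cite{GR20} described schedules with
few job types by integer programs, and Heeger and Molter~\cite{HM25} treated
equal processing times. Hermelin, Mnich, and Omlor~\cite{HMO19} studied
variants with batches and setup times, for which they obtained fixed-parameter
tractability for $\np+\nr+\nd$, an \XP-algorithm for $\np+\nw+\nr$, and
\Wone-hardness for $\np+\nr$. For \Prob itself, Kaul, Mnich, and
Molter~\cite{KMM24} state three algorithmic theorems.\footnote{Numbers of
theorems, lemmas, and constraints in~\cite{KMM24} refer to the arXiv version.}
Their Theorem~3 is fixed-parameter tractability for $\np+\nr+\nd$. Their
Theorem~4 is fixed-parameter tractability for $\np+\nw+\nr$ and for
$\np+\nw+\nd$. Their Theorem~5 is pseudo-polynomial solvability for constant
$\nr$ or $\nd$.

\paragraph{Our Contributions.}
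We give short proofs of the first and third of these theorems at full
strength. We do not prove the second as stated, since it turns out to be false
unless $\FPT=\Wone$. We refute it under this assumption and prove a corrected
version.
\begin{itemize}
\item \Prob is fixed-parameter tractable for $\np+\nr+\nd$
  (Theorem~\ref{thm:main}). The proof is in Section~\ref{sec:main}, which can
  be read directly after the preliminaries.
\item \Prob is strongly \Wone-hard for $\np+\nr$ and for $\np+\nd$, even if
  $\nw=2$ (Theorem~\ref{thm:hard}).
\item \Prob is solvable in fixed-parameter time for $\np+\nw+\nr$ up to a
  factor $(\nd+1)^{\nr}$, and likewise with $\nr$ and $\nd$ exchanged
  (Theorem~\ref{thm:pwr}).
\item With all numbers in unary, \Prob is in \XP\ for $\nr$ and for $\nd$
  (Theorem~\ref{thm:unary}).
\end{itemize}

The proof in~\cite{KMM24} for $\np+\nr+\nd$ classifies each job by the two
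dates that enclose its execution. It thus needs variables for all pairs of
dates, special constraints for jobs that run across a date, a case analysis in
both directions, and a separate linearization of the objective. We record only
the last release date up to the time a job \emph{starts}, and we let the
boundaries between the resulting blocks be variables. A job that runs across a
date is then no different from any other. Once the smallest due date in each
block is guessed, the constraints just say that the blocks follow one another
and that each block is on time in order of due dates.

Several ingredients are borrowed. Ordering by due date is Jackson's
rule~\cite{Jackson55}. Grouping jobs by the release interval in which they
start, and preferring the latest due dates within a type, both occur in the
\XP-algorithm of~\cite{HMO19}, which enumerates the job counts. Requiring
integrality only of the counts per type, and rounding the individual jobs
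afterwards, comes from~\cite{HKPS21} and is also used in~\cite{KMM24}. The
sources of the hardness proof are named in Section~\ref{sec:hard}.

\section{Preliminaries}

\paragraph{Scheduling.}
An instance $I$ of \Prob consists of $n$ jobs. Job $j$ has processing time
$p_j$, release date $r_j$, due date $d_j$, and weight $w_j$, all non-negative
integers. A \emph{schedule} runs the jobs one after another without
interruption, starting job $j$ at an integer time $\sigma(j)\ge r_j$. Job $j$
is \emph{early} if $\sigma(j)+p_j\le d_j$, and \emph{tardy} otherwise. The
\emph{weight} of a schedule is the total weight of its early jobs, and we seek
a schedule of maximum weight. When we build a schedule, all jobs that we do
not mention are appended at the end.

We write $|I|$ for the binary encoding length of $I$, and $D$ for the largest
release date or due date. Reading the early jobs of a schedule backwards from
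time $D$ gives the following known symmetry~\cite{HMO19,KMM24}.

\begin{observation}\label{obs:mirror}
Replacing each pair $(r_j,d_j)$ by $(D-d_j,D-r_j)$ exchanges $\nr$ and $\nd$
and does not change which sets of jobs can be early together.
\end{observation}

\paragraph{Mixed Integer Linear Programming.}
A \emph{mixed integer linear program} (MILP) asks to maximize a linear
function subject to linear constraints with rational coefficients, where some
specified variables must be integers.

\begin{theorem}[Lenstra~\cite{Lenstra83}]\label{thm:lenstra}
There is a computable function $f$ such that an MILP with $q$ integer
variables and encoding length $L$ can be solved in time $f(q)\cdot L^{O(1)}$.
\end{theorem}

\section{Hardness Results}\label{sec:hard}

The hardness result of~\cite{HH24} for $\np$ leaves the number of weights
unbounded. The next theorem needs just two weights, so it contradicts
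\cite[Theorem~4]{KMM24} unless $\FPT=\Wone$. Here \emph{strongly} means that
hardness persists when all numbers are encoded in unary.

\begin{theorem}\label{thm:hard}
Even if $\nw=2$, the problem \Prob is strongly \Wone-hard for the parameter
$\np+\nr$, and also for the parameter $\np+\nd$.
\end{theorem}

The reduction passes through a packing problem.

\begin{quote}
\textsc{Prescribed Loads}\\
\textbf{Input:} Items with positive integer sizes, given in unary and summing
to $B$, and sets $A_1,\dots,A_m\subseteq\{0,\dots,B\}$ that all contain $0$.\\
\textbf{Question:} Can all items be distributed among $m$ bins so that, for
each $i$, the total size (the \emph{load}) of bin $i$ lies in $A_i$?
\end{quote}

Its hardness combines Marx's grid tiling construction~\cite{Marx07} with the
classical argument that cyclic polytopes are neighborly~\cite{Gale63}.

\begin{lemma}\label{lem:loads}
\textsc{Prescribed Loads} is \Wone-hard when parameterized by $m$ plus the
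number of distinct item sizes.
\end{lemma}
\begin{proof}
We reduce from the \Wone-hard problem of deciding whether a simple graph on
$\{1,\dots,N\}$ has a clique of size $h\ge2$, with parameter $h$~\cite{DF95}.
For each $(i,j)\in\mathbb{Z}_h^2$ create one bin and two \emph{kinds} of
items, $\alpha_{i,j}$ and $\beta_{i,j}$, with $N$ items of each kind. Identify
the kinds with $1,\dots,2h^2$, put $K=N(2h^2)^9+1$, and give the items of kind
$u$ the size $\sum_{c=0}^{8}u^cK^c$.

Call a pair $(x,y)$ of vertices \emph{admissible} for bin $(i,j)$ if $i=j$ and
$x=y$, or if $i\ne j$ and $x,y$ are adjacent. Its \emph{pattern} consists of
\[
  x,\quad N-x,\quad y,\quad N-y
  \qquad\text{items of the four distinct kinds}\qquad
  \alpha_{i,j},\quad \alpha_{i,j+1},\quad \beta_{i,j},\quad \beta_{i+1,j},
\]
respectively. The allowed loads of bin $(i,j)$ are $0$ and the total sizes of
the patterns of its admissible pairs. There are $h^2$ bins and $2h^2$ sizes,
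and all numbers are polynomial in $N$ and $h$.

If $(v_i)_{i\in\mathbb{Z}_h}$ is a clique, fill bin $(i,j)$ with the pattern
of $(v_i,v_j)$. This uses exactly $N$ items of each kind.

For the converse, we first show that a pattern is determined by its total
size. Let $X$ be a pattern and $Y$ a set of items of the same total size, both
viewed as multisets of kinds. By the choice of $K$, adding sizes produces no
carries in base $K$. Hence $\sum_{u\in X}u^c=\sum_{u\in Y}u^c$ for
$c=0,\dots,8$, and so $\sum_{u\in X}g(u)=\sum_{u\in Y}g(u)$ for every
polynomial $g$ of degree at most $8$. Let $u_1,\dots,u_4$ be the four kinds in
the definition of $X$. Taking $g(u)=\prod_{\ell}(u-u_\ell)^2$ shows that $Y$
contains no other kind. Taking $g(u)=\prod_{\ell\ne k}(u-u_\ell)$ then shows
that $u_k$ has the same multiplicity in $X$ and $Y$.

In a valid distribution, each bin $(i,j)$ is therefore empty or holds the
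pattern of an admissible pair $(x_{i,j},y_{i,j})$. A pattern has $2N$ items
and there are $2Nh^2$ items, so no bin is empty. Counting the items of kind
$\alpha_{i,j}$ gives $x_{i,j}+(N-x_{i,j-1})=N$, so $x_{i,j}$ is a vertex $x_i$
that depends only on $i$. Likewise, $y_{i,j}$ is a vertex $y_j$ that depends
only on $j$. Bin $(i,i)$ gives $x_i=y_i$, and the other bins show that the
$x_i$ are pairwise adjacent.
\end{proof}

To simulate a bin, we use a long \emph{shutter} job that can slide within its
window. Starting it later makes room for \emph{fillers} in front of it.
Starting it earlier saves \emph{bonus jobs} behind it, in steps given by
$A_i$. Encoding a choice of numbers in due dates, and coupling the choices
through heavy jobs that may run anywhere, follows the reduction for batch
scheduling in~\cite{HMO19}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Observation~\ref{obs:mirror}, it suffices to treat $\np+\nr$. Take an
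instance of \textsc{Prescribed Loads} with $\nu\ge1$ items, and set
\[
  U=mB+1,\qquad P=2UB,\qquad H=3mB+1,\qquad
  T_i=(i-1)(2P+B)\quad(1\le i\le m+1).
\]
Create one job for each item. For each bin $i$, create one shutter, $2B$
fillers, and one bonus job for each $z\in\{1,\dots,\max A_i\}$. The
\emph{label} of this bonus job is the smallest element of $A_i$ that is at
least $z$. Thus, for every $a\in A_i$, exactly $a$ bonus jobs of bin $i$ have
label at most $a$. The jobs have the following data.
\begin{center}
\begin{tabular}{l|cccc}
 & processing time & release date & due date & weight\\\hline
item of size $s$ & $2Us$ & $0$ & $T_{m+1}$ & $H$\\
shutter of bin $i$ & $P$ & $T_i$ & $T_i+2P$ & $H$\\
filler of bin $i$ & $U$ & $T_i$ & $T_i+P$ & $1$\\
bonus job of bin $i$ with label $a$ & $1$ & $T_i+P$ & $T_{i+1}-2Ua$ & $1$
\end{tabular}
\end{center}
The number of jobs and all their data are polynomial in $m$ and $B$. We have
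$\nw=2$ and $\nr\le2m$, and $\np$ exceeds the number of item sizes by at most
three. By Lemma~\ref{lem:loads}, it remains to show that a valid distribution
exists if and only if some schedule has weight at least
$W=H(\nu+m)+(2m-1)B$.

Suppose that a valid distribution has loads $a_1,\dots,a_m$. Starting at
$T_i$, run back to back $2(B-a_i)$ fillers of bin $i$, its shutter, its $a_i$
bonus jobs of label at most $a_i$, and its items. The fillers end at
$T_i+P-2Ua_i$, and the shutter ends at $T_i+2P-2Ua_i\ge T_i+P$. The bonus jobs
end by $T_{i+1}-2Ua_i$, and the items end by $T_{i+1}$. So all these jobs
respect their release dates and are early. Since $\sum_i(2B-a_i)=(2m-1)B$,
their weight is $W$.

Conversely, consider a schedule of weight at least $W$. Fewer than $H$ jobs
have weight one, so all items and shutters are early, and so are at least
$(2m-1)B$ other jobs. For bin $i$, let $T_i+\delta_i$ be the starting time of
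the shutter, let $f_i$ be the number of early fillers, and let $a_i\in A_i$ be
the largest label of an early bonus job, or $0$ if there is none. At most
$a_i$ bonus jobs of bin $i$ are early, so
\begin{equation}\label{eq:h1}
  \textstyle\sum_i f_i+\sum_i a_i\ge(2m-1)B .
\end{equation}
Since $0\le\delta_i\le P$, the early fillers of bin $i$ precede its shutter
and the early bonus jobs follow it. In particular, the shutter ends by
$T_{i+1}-2Ua_i$, also when $a_i=0$. As $B<U$, we obtain
\begin{equation}\label{eq:h2}
  Uf_i\le\delta_i\le 2U(B-a_i)+B,
  \qquad\text{and hence}\qquad f_i+2a_i\le2B .
\end{equation}
The shutters, items, and early fillers all fit into $[0,T_{m+1}]$. As $mB<U$,
we obtain
\begin{equation}\label{eq:h3}
  \textstyle (m+1)P+U\sum_i f_i\le m(2P+B),
  \qquad\text{and hence}\qquad \sum_i f_i\le2(m-1)B .
\end{equation}
Adding the conclusions of \eqref{eq:h2}, for all $i$, to that of \eqref{eq:h3}
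and dividing by two gives the reverse of \eqref{eq:h1}. So all these
conclusions are equalities, which means that $f_i=2(B-a_i)$ for all $i$ and
$\sum_i a_i=B$.

Now \eqref{eq:h2} yields $\delta_i\ge P-2Ua_i$ and $\delta_i-Uf_i\le B$. As
$B<2U$, no item runs before the first shutter. Put into bin $i$ the items
whose last preceding shutter is that of bin $i$. With
$\delta_{m+1}=f_{m+1}=0$, these items share the interval
$[T_i+\delta_i+P,\,T_{i+1}+\delta_{i+1}]$ with $f_{i+1}$ fillers. Their total
processing time is thus at most
\[
  (P+B-\delta_i)+(\delta_{i+1}-Uf_{i+1})\le 2Ua_i+2B<2U(a_i+1).
\]
So bin $i$ has load at most $a_i$. The loads and the $a_i$ both sum to $B$,
and therefore bin $i$ has load exactly $a_i\in A_i$.
\end{proof}

\section{\texorpdfstring{{\boldmath\Prob} parameterized by
{\boldmath$\np+\nr+\nd$}}{Parameter p+r+d}}\label{sec:main}

This section contains the short proof of \cite[Theorem~3]{KMM24}.

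\begin{theorem}\label{thm:main}
For some computable function $f$, the problem \Prob can be solved in time
$f(\np+\nr+\nd)\cdot|I|^{O(1)}$.
\end{theorem}

Write $R=\nr$, let $\rho_1<\dots<\rho_R$ be the release dates, and put
$\rho_{R+1}=\infty$. For $k=1,\dots,R$, \emph{block} $k$ of a schedule is the
set of early jobs that start in $[\rho_k,\rho_{k+1})$. A \emph{type} is a
maximal set of jobs that agree in processing time, release date, and due date.

We guess the smallest due date $e_k$ in each block $k$, with $e_k=\infty$ for
an empty block, and set up one MILP per guess. A real variable $y_{j,k}\ge0$
indicates that job $j$ is in block $k$, an integer variable $x_{t,k}$ counts
the jobs of type $t$ in block $k$, and integer variables $s_1,\dots,s_{R+1}$
delimit the blocks in time. We maximize $\sum_{j,k}w_jy_{j,k}$ subject to
\begin{align}
  &\textstyle\sum_k y_{j,k}\le1,\qquad \sum_{j\in t}y_{j,k}=x_{t,k}
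    &&\text{for all $j$ and for all $t,k$, respectively,}\label{eq:count}\\
  &y_{j,k}=0
    &&\text{if $r_j>\rho_k$ or $d_j<e_k$,}\label{eq:allowed}\\
  &\textstyle\rho_k\le s_k,\qquad s_k+\sum_j p_jy_{j,k}\le s_{k+1}
    &&\text{for all $k$,}\label{eq:order}\\
  &\textstyle s_k+\sum_{j:\,d_j\le d}p_jy_{j,k}\le d
    &&\text{for all $k$ and all due dates $d\ge e_k$.}\label{eq:due}
\end{align}

\begin{lemma}\label{lem:forward}
If there is a schedule of weight $W$, then one of the MILPs has a solution of
value $W$.
\end{lemma}
\begin{proof}
Read off $e$, $x$, and $y\in\{0,1\}^{n\times R}$ from the blocks of the
schedule. Then the value is $W$, and \eqref{eq:count} and \eqref{eq:allowed}
hold. For $k\le R+1$, let $s_k$ be the first time at or after $\rho_k$ at
which an early job starts, or $D$ if there is none. For $k\le R$ we have
$\rho_k\le s_k\le s_{k+1}$, and block $k$ runs within $[s_k,s_{k+1}]$. This
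gives \eqref{eq:order}. For $d\ge e_k$, the jobs of block $k$ that are due by
$d$ form a non-empty set that runs within $[s_k,d]$. This gives
\eqref{eq:due}.
\end{proof}

\begin{lemma}\label{lem:backward}
From a solution of value $W$ to one of the MILPs, a schedule of weight at
least $W$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
From each type $t$ take the $\sum_k x_{t,k}\le|t|$ heaviest jobs, and assign
$x_{t,k}$ of them to each $k$. Replace $y$ by the indicator vector of this
assignment. By \eqref{eq:count}, the value does not decrease. The solution
stays feasible, because \eqref{eq:allowed}--\eqref{eq:due} depend on $y$ only
through the counts $x_{t,k}$.

For each $k$, run the jobs with $y_{j,k}=1$ back to back from time $s_k$, in
order of non-decreasing due date. By \eqref{eq:allowed} and \eqref{eq:order},
the release dates are respected and no two jobs overlap. Each such job $j$ has
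$d_j\ge e_k$ by \eqref{eq:allowed}, so it is early by \eqref{eq:due} with
$d=d_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $(\nd+1)^{\nr}$ guesses, and each MILP has
$O(\np\cdot\nr^2\cdot\nd)$ integer variables. Solve them all using
Theorem~\ref{thm:lenstra}. By Lemmas~\ref{lem:forward}
and~\ref{lem:backward}, the best solution found yields an optimal schedule.
\end{proof}

\section{\texorpdfstring{{\boldmath\Prob} parameterized by
{\boldmath$\np+\nw+\nr$}}{Parameter p+w+r}}\label{sec:pwr}

The same program gives a replacement for \cite[Theorem~4]{KMM24}.

\begin{theorem}\label{thm:pwr}
For some computable function $f$, the problem \Prob can be solved in time
\[
  (\nd+1)^{\nr}\cdot f(\np+\nw+\nr)\cdot|I|^{O(1)},
\]
and also within the same bound with $\nr$ and $\nd$ exchanged. In particular,
it is fixed-parameter tractable for $\np+\nw$ if $\nr$ or $\nd$ is constant.
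\end{theorem}

By Theorem~\ref{thm:hard}, the first factor cannot be dropped unless
$\FPT=\Wone$.

In this section, a \emph{type} is a maximal set of jobs that agree in
processing time, release date, and \emph{weight}. With this change we use the
MILPs \eqref{eq:count}--\eqref{eq:due} again. The proof of
Lemma~\ref{lem:forward} does not depend on what a type is, so only the
rounding needs a new argument.

\begin{lemma}\label{lem:backward2}
Lemma~\ref{lem:backward} also holds for these types.
\end{lemma}
\begin{proof}
List the jobs of each type $t$ by non-increasing due date. Assign the first
$x_{t,R}$ of them to $R$, the next $x_{t,R-1}$ to $R-1$, and so on. By
\eqref{eq:count} there are enough jobs, and the assigned jobs have total
weight $W$. Run the jobs assigned to $k$ back to back from $s_k$, in order of
non-decreasing due date. Jobs of one type have equal release dates and
processing times, so by \eqref{eq:allowed} and \eqref{eq:order} these jobs
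respect their release dates and end by $s_{k+1}$.

It remains to show that a job $j$ assigned to $k$ is early if
$d:=d_j<s_{k+1}$. Let $z_t$ be the number of jobs of type $t$ that are
assigned to $k$ and due by $d$. We claim that
\begin{equation}\label{eq:dom}
  z_t\le\sum_{i\in t:\,d_i\le d}y_{i,k}.
\end{equation}
We may assume $z_t>0$. Then all jobs of type $t$ that are due after $d$, say
$N_t$ many, are assigned to $k,\dots,R$. With \eqref{eq:count}, this gives
\[
  z_t\le\sum_{\ell\ge k}x_{t,\ell}-N_t
     \le\sum_{\ell\ge k}\ \sum_{i\in t:\,d_i\le d}y_{i,\ell}.
\]
The terms with $\ell>k$ vanish, since $y_{i,\ell}>0$ implies
$d_i\ge s_\ell\ge s_{k+1}>d$ by \eqref{eq:allowed}, \eqref{eq:due}, and
\eqref{eq:order}. This proves \eqref{eq:dom}.

For the type of $j$, inequality \eqref{eq:dom} shows that $y_{i,k}>0$ for some
job $i$ with $d_i\le d$. So $d\ge e_k$ by \eqref{eq:allowed}. By
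\eqref{eq:dom} and \eqref{eq:due}, job $j$ ends no later than
$s_k+\sum_{i:\,d_i\le d}p_iy_{i,k}\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pwr}]
Each of the $(\nd+1)^{\nr}$ MILPs now has $O(\np\cdot\nw\cdot\nr^2)$ integer
variables. Theorem~\ref{thm:lenstra} and Lemmas~\ref{lem:forward}
and~\ref{lem:backward2} give the first bound, and
Observation~\ref{obs:mirror} gives the second.
\end{proof}

\paragraph{Where the earlier argument fails.}
The MILP in \cite[Section~5]{KMM24} can overestimate the optimum, contrary to
Lemma~5 there. Take two unit-weight jobs with $(p_1,r_1,d_1)=(3,0,4)$ and
$(p_2,r_2,d_2)=(1,1,2)$. To be early, each must occupy $[1,2]$, so the optimum
is $1$. In the notation of that paper, let job~1 overlap the due date $2$ with
$o_a^1=1$ and $o_b^1=2$. Set $x_1=x_2=1$, set $x_t^1=1$ for the type $t$ of
job~2, and set all other variables to zero. This satisfies their constraints
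(6)--(12) and has value $2$. The reason is that a type can contribute a
negative amount to their constraint~(11). For the release date $1$ and the due
date $2$, that constraint reads $1-3+1\le1$.

\section{\texorpdfstring{Unary {\boldmath\Prob} parameterized by
{\boldmath$\nr$}}{Unary encoding}}

Blocks also reduce \cite[Theorem~5]{KMM24} to a dynamic program in the style
of Lawler and Moore~\cite{LM69}.

\begin{theorem}\label{thm:unary}
With all numbers encoded in unary, \Prob is in \XP\ for the parameter $\nr$,
and also for the parameter $\nd$.
\end{theorem}
\begin{proof}
By Observation~\ref{obs:mirror}, it suffices to treat $R=\nr$. Number the jobs
by non-decreasing due date. Try all integers $s_1\le\dots\le s_{R+1}=D$ with
$s_k\ge\rho_k$ for $k\le R$, and start from the state
$(c_1,\dots,c_R)=(s_1,\dots,s_R)$. For $j=1,\dots,n$, either skip job $j$, or
choose a $k$ with $r_j\le\rho_k$ and $c_k+p_j\le\min\{d_j,s_{k+1}\}$, start
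$j$ at time $c_k$, and increase $c_k$ by $p_j$.

Every sequence of choices gives a schedule in which all jobs not skipped are
early. The solution that the proof of Lemma~\ref{lem:forward} builds from an
optimal schedule describes such a sequence, by
\eqref{eq:allowed}--\eqref{eq:due}. Keeping the largest collected weight for
each $j$ and each state thus finds an optimal schedule in time
$(D+1)^{2R}\cdot|I|^{O(1)}$.
\end{proof}

\section{Conclusion}

Unless $\FPT=\Wone$, exactly one of the three parameter combinations
$\np+\nr+\nd$, $\np+\nw+\nr$, and $\np+\nw+\nd$ makes \Prob fixed-parameter
tractable, namely the first. Under the same assumption,
Theorem~\ref{thm:hard} answers two questions of~\cite{KMM24} negatively: the
problem is not fixed-parameter tractable for $\np+\nw$, nor for $\np$ in unary
encoding. This does not rely on the report of Elffers and de
Weerdt~\cite{EW14}, whose result would imply the same two answers. Our
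arguments leave the following open.
\begin{itemize}
\item Is \Prob fixed-parameter tractable for $\np+\nr$ if all weights are
  equal?
\item Can the factor $(\nd+1)^{\nr}$ in Theorem~\ref{thm:pwr} be lowered to
  $n^{o(\nr)}$?
\end{itemize}

\end{document}
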